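# Minimax Deconvolution With an Unknown Error Distribution Under Incompatible Symmetries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This study shows that symmetry can replace knowledge of the error distribution in density deconvolution. One sample of $X+\varepsilon$ is observed in $\mathbb R^d$. The unknown laws of $X$ and $\varepsilon$ are invariant under given compact linear groups $G$ and $H$, respectively. The error is ordinary smooth, with decay conditions on sufficiently many Fourier derivatives. The signal has smoothness $\alpha>d/2$ and satisfies a tail bound and a self-similarity condition that excludes spectral gaps. For these classes, with a large enough radius, the model is identifiable if and only if $G$ and $H$ preserve no common inner product. For every such pair we determine the minimax rates of the integrated and pointwise risks. They depend on the groups only through orbit dimensions and the lowest degree of a common invariant polynomial. For a radial signal, one nonorthogonal symmetry of the error yields the known-error rate in integrated risk, while pointwise estimation is polynomially slower. The same rates hold for elliptical errors of unknown generator and unknown shape, provided that the shape is bounded away from a sphere.

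**INDEX TERMS** Blind deconvolution, Fourier analysis, group invariance, invariant polynomial, minimax risk, radial symmetry.

## I. INTRODUCTION

Most of deconvolution theory assumes that the error distribution is known. In that setting, Bak and Koo [1] examined four combinations of radial symmetry for a planar signal and its error. They concluded that the symmetry of the signal reduces the dimension of the problem, except at the origin, and that the symmetry of the error does not affect the rate. They also proposed the study of other invariance groups.

This study considers the same question for an unknown error distribution, with no replicates and no auxiliary sample. The symmetry of the error then becomes decisive. If signal and error are both radial, a radial convolution factor can be moved from one to the other without changing the data. If the error is elliptical but not spherical, a movable factor must be constant on both spheres and ellipsoids in the Fourier domain, and is therefore trivial.

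We develop this observation for arbitrary compact linear groups $G$ and $H$ acting on the signal and the error. We call the groups *incompatible* if they preserve no common inner product. For the ordinary smooth errors and self-similar signals defined in Section III, incompatibility is necessary and sufficient for identifiability. When it holds, the minimax integrated squared risk has the order

$$N^{-\frac{2\alpha}{2\alpha+2\beta+\kappa}}+N^{-\frac{2m}{2\alpha+2\beta+\kappa/2}}.$$

Here $N$ is the sample size, $\alpha$ and $\beta$ are the smoothness indices of the signal and the error, and $\kappa$ is the smallest codimension of a $G$-orbit. The number $m$ is the lowest degree of a nonconstant polynomial in the frequency that is invariant under both groups. The first term is the known-error rate. The second is the cost of not knowing the error, and it is absent if there is no such polynomial. We also determine the pointwise rate at every point, including points with singular orbits.

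The main tool is a quantitative Liouville theorem. A function with decaying derivatives that is nearly invariant under two incompatible groups is close to a common invariant polynomial. We combine this fact with a minimum distance estimator of the error distribution based on quadratic statistics.

Section II reviews earlier work, and Section III defines the model. Section IV treats identifiability and stability. Section V gives the minimax results and examples, and Section VI discusses their limitations. All proofs are in the Appendix.

## II. OVERVIEW OF THE LITERATURE

The classical rates for a known error are due to Fan [2], among others. An unknown error is usually learned from a separate sample [3], [4] or from repeated measurements [5], [6], [7]. With a single sample, [8] treats an error known up to scale. Delaigle and Hall [9] assume a symmetric error and a signal with no symmetric convolution factor.

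The closest work is that of Gassiat, Le Corff, and Lehéricy [10]. They identify a light-tailed signal with dependent components when the error has independent components. Their minimax rate is logarithmic, over classes different from ours. Signals supported on a sphere are treated in [11]. Dimension reduction by group invariance in regression is studied in [12] and [13]. We know of no earlier identifiability criterion or minimax rate for a pair of symmetry groups.

Several techniques below are borrowed. Eliminating a common input by comparing two outputs is the principle of multichannel blind identification [14]. Our signal condition is a local version of the self-similarity used for confidence bands [15]. The lower bound uses sparse mixtures from minimax testing [16]. The use of degenerating matrices goes back to Furstenberg [17], and the comparison of polynomial approximations across scales goes back to Campanato [18].

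## III. PRELIMINARIES

Let $d\ge2$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\mathcal Ff(\xi)=\int f(x)e^{i\xi\cdot x}dx$. The $L_2$-norm is denoted by $\|\cdot\|$. We observe $N$ independent copies of $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent and $X$ has density $f$. The characteristic functions of $X$, $\varepsilon$, and $Y$ are $\psi$, $\phi$, and $\Phi=\psi\phi$.

The laws of $X$ and $\varepsilon$ are invariant under compact subgroups $G$ and $H$ of $GL(d,\mathbb R)$. After a linear change of coordinates, $G\subset O(d)$. Thus $\psi$ is $G$-invariant and $\phi$ is $H^\top$-invariant. Put

$$\mathcal T=G\cup H^\top,\qquad Pu(\xi)=\int_Gu(g\xi)\,dg,$$

where $dg$ is the Haar probability measure. The operator $P$ is an orthogonal projection in $L_2$.

The groups are *compatible* if some positive definite $S$ satisfies $s^\top Ss=S$ for all $s\in\mathcal T$. Equivalently, some nondegenerate normal law is invariant under both groups. We use three indices:

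- $\kappa\ge1$ is the smallest codimension of a $G$-orbit.
- $k=k(x_0)$ is the codimension of the orbit $Gx_0$.
- $m$ is the lowest degree of a nonconstant polynomial $q$ with $q(s\xi)=q(\xi)$ for all $s\in\mathcal T$. If there is none, $m=\infty$.

Fix $\alpha>d/2$, $\beta>0$, $D\ge3d$, and $L\ge1$. Let $\mathcal S_\alpha$ be the class of $G$-invariant densities satisfying the following:

(S1) $f(x)\le L\langle x\rangle^{-d-1}$ for all $x$.

(S2) $\int_{|\xi|\ge r}|\psi|^2\le Lr^{-2\alpha}$ for all $r\geq 1$.

(S3) $\int_{B(\xi,b\langle\xi\rangle)}|\psi|^2\ge L^{-1}b^D\langle\xi\rangle^{-2\alpha}$ for all $\xi$ and all $0<b\le1$.

Conditions (S2) and (S3) hold for large $L$ when $|\psi|\asymp\langle\xi\rangle^{-\alpha-d/2}$, the type of two-sided assumption made in [5]. They also allow zeros. For instance, they hold for the radial density proportional to $(1-|x|^2)_+^{\alpha-1/2}$, whose transform vanishes on infinitely many spheres.

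Let $\mathcal N_\beta(H)$ be the class of characteristic functions $\phi\in C^p$ of $H$-invariant laws such that

(E) $|\phi(\xi)|\ge L^{-1}\langle\xi\rangle^{-\beta}$ and $|\partial^\nu\phi(\xi)|\le L\langle\xi\rangle^{-\beta-|\nu|}$ for $|\nu|\le p$.

This is the ordinary smoothness condition of [1] and [2], with more derivatives. Examples are the generalized Laplace laws $\phi(\xi)=(1+\xi^\top\Sigma\xi)^{-\beta/2}$ and their finite mixtures.

The order $p$ is chosen as follows. Fix $\alpha<a<a_2<a_1<\alpha+\beta$, with $a$ not an integer. Throughout, $p\ge2d$ is large enough that

$$\frac{a_1p}{p+D+d+1}\ge a_2,\qquad \frac{a_2p}{p+4a_2+6}\ge a.\tag{1}$$

The model is $\mathcal M=\mathcal S_\alpha\times\mathcal N_\beta(H)$. Positive constants $c,C$ may depend on the fixed parameters, the groups, and $x_0$. They do not depend on $N$ or on the member of $\mathcal M$.

## IV. IDENTIFIABILITY AND STABILITY

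The positive part of the first result needs much less than membership in $\mathcal M$.

**Theorem 1:**

*(a) Suppose that $G$ and $H$ are incompatible. Consider all $G$-invariant signal laws with $\psi\ne0$ on a dense set. Consider also all $H$-invariant error laws such that $\phi\in C^1$ has no zeros and $\nabla\phi/\phi\to0$ at infinity. Within these classes, the law of $Y$ determines the laws of $X$ and $\varepsilon$. In particular, $\mathcal M$ is identifiable.*

*(b) If the groups are compatible and $L$ is large enough, two members of $\mathcal M$ with different signal densities give the same law of $Y$.*

The ratio of two error transforms that explain the same data is invariant under both groups. With a finite sample this invariance is only approximate, and it deteriorates as the frequency grows. The following proposition controls such a ratio.

**Proposition 1:** *Suppose that $G$ and $H$ are incompatible, and let $T\ge1$. Let $u\in C^p(\mathbb R^d)$ satisfy $u(0)=0$, $|\partial^\nu u(\xi)|\le\langle\xi\rangle^{-|\nu|}$ for $|\nu|\le p$, and*

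$$|u(s\xi)-u(\xi)|\le(\langle\xi\rangle/T)^{a_2},\qquad s\in\mathcal T,\ \xi\in\mathbb R^d.$$

*Then $|u(\xi)|\le C(\langle\xi\rangle/T)^{\min(m,a)}$, where $C$ does not depend on $u$ or $T$.*

## V. MINIMAX DECONVOLUTION UNDER INCOMPATIBLE SYMMETRIES

Define $T_N=N^{1/(2\alpha+2\beta+\kappa/2)}$ and

$$\mathcal R_N=N^{-\frac{2\alpha}{2\alpha+2\beta+\kappa}}+T_N^{-2m},$$

$$\mathcal R_N(x_0)=\begin{cases}T_N^{-\min(2\alpha-k,\,2m)},&2m\ne2\alpha-k,\\ T_N^{-2m}\log^2N,&2m=2\alpha-k.\end{cases}$$

We set $T_N^{-2m}=0$ when $m=\infty$.

Split the sample into three nearly equal parts, with empirical characteristic functions $\hat\Phi_1,\hat\Phi_2,\hat\Phi_3$. For bounded, compactly supported $w$ and $w'$, put

$$\mathcal B(w,w')=\int P(w\Phi)\overline{P(w'\Phi)},\qquad \hat{\mathcal B}(w,w')=\int P(w\hat\Phi_1)\overline{P(w'\hat\Phi_2)}.$$

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one on $1/2\le|\xi|\le1$ and supported in $1/4\le|\xi|\le2$. For dyadic $r\ge2$, put $\chi_r=\chi(\cdot/r)$. Let $\chi_1$ be a similar cutoff, equal to one on $|\xi|\le1$ and supported in $|\xi|\le2$. For $j\in\mathbb Z^d$, let $e_{r,j}(\xi)=e^{ij\cdot\xi/r}$ on the support of $\chi_r$, and zero elsewhere. We measure sesquilinear forms by

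$$\|\mathcal B\|_N=\sum_{\text{dyadic }r\le T_N}r^{2\alpha+2\beta}\Big(\frac{T_N}r\Big)^{a_1}\sum_{j,l\in\mathbb Z^d}\frac{|\mathcal B(e_{r,j},e_{r,l})|}{\langle j\rangle^{d+1}\langle l\rangle^{d+1}}.$$

Choose $(\tilde f,\tilde\phi)\in\mathcal M$ whose form $\tilde{\mathcal B}$ minimizes $\|\hat{\mathcal B}-\tilde{\mathcal B}\|_N$ to within one. The choice can be made measurably from a countable dense subset, since weighted $\ell_1$ spaces are separable. The density estimator is

$$\hat f_T=\mathcal F^{-1}\big[1_{\{|\xi|\le T\}}P(\hat\Phi_3/\tilde\phi)\big].\tag{2}$$

**Theorem 2:** *Suppose that $G$ and $H$ are incompatible. With $T=N^{1/(2\alpha+2\beta+\kappa)}$,*

$$\sup_{\mathcal M}\mathbb E\|\hat f_T-f\|^2\le C\mathcal R_N.$$

*With $T=T_N$, for each $x_0\in\mathbb R^d$,*

$$\sup_{\mathcal M}\mathbb E|\hat f_T(x_0)-f(x_0)|^2\le C\mathcal R_N(x_0).$$

These bounds cannot be improved.

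**Theorem 3:** *Suppose that $G$ and $H$ are incompatible, and fix $x_0$. If $L$ is large enough, then for all large $N$,*

$$\inf_{\hat f}\sup_{\mathcal M}\mathbb E\|\hat f-f\|^2\ge c\mathcal R_N,\qquad \inf_{\hat f}\sup_{\mathcal M}\mathbb E|\hat f(x_0)-f(x_0)|^2\ge c\mathcal R_N(x_0),$$

*where the infima are over all estimators. The first term of $\mathcal R_N$ is a lower bound even for one fixed, known error law.*

The scale $T_N$ has a simple meaning. A frequency shell of radius $T$ carries about $T^\kappa$ free signal coefficients. Their presence can be detected when the total signal-to-noise ratio exceeds $T^{\kappa/2}$, that is, when $T$ is below $T_N$. Beyond that scale, the signal may be invisible and reveal nothing about the error.

### A. CASE 1: X IS RADIAL

Let $G=O(d)$. Then $\kappa=1$, while $k=1$ for $x_0\ne0$ and $k=d$ at the origin. The groups are incompatible exactly when $H$ contains a nonorthogonal matrix, and one oblique reflection is enough. In that case $m=\infty$, since a homogeneous radial polynomial is a multiple of a power of $|\xi|^2$. The minimax rates are

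$$\mathcal R_N=N^{-\frac{2\alpha}{2\alpha+2\beta+1}},\qquad \mathcal R_N(x_0)=N^{-\frac{2\alpha-k}{2\alpha+2\beta+1/2}}.\tag{3}$$

Thus the unknown error does not change the integrated rate. With a known error, (2) with $\tilde\phi=\phi$ and $T=N^{1/(2\alpha+2\beta)}$ attains the pointwise rate $N^{-(2\alpha-k)/(2\alpha+2\beta)}$, which is the rate of [1] when $d=2$. The unknown error therefore replaces $\beta$ by $\beta+1/4$ in this rate, and the singularity at the origin persists.

For elliptical errors, the group $H$ need not be given. Fix $\lambda>1$. Let $\mathcal E_\beta$ consist of the centered elliptical laws that satisfy (E) and whose covariance matrix has condition number at least $\lambda$.

**Theorem 4:** *Let $G=O(d)$, and replace $\mathcal M$ by $\mathcal S_\alpha\times\mathcal E_\beta$, also in the definition of the estimator. Then the bounds of Theorem 2 hold with the rates (3). For large $L$, these rates are minimax.*

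### B. CASE 2: EACH GROUP IS GENERATED BY ONE REFLECTION

Let $d=2$, and suppose that the product of the two reflections has real eigenvalues different from $\pm1$. The groups are then incompatible. In eigencoordinates for the frequency, both reflections preserve $\xi_1\xi_2$, and there is no linear invariant. Hence $\kappa=m=2$ and

$$\mathcal R_N=N^{-\frac{2\alpha}{2\alpha+2\beta+2}}+N^{-\frac4{2\alpha+2\beta+1}}.$$

Two groups of order two therefore suffice for polynomial rates. The known-error rate is attained if $\alpha\le2$, and it is not attained if $\alpha$ is large.

### C. CASE 3: X IS AN ORTHOGONALLY INVARIANT MATRIX

On the symmetric $\ell\times\ell$ matrices, let $G$ act by $x\mapsto oxo^\top$, $o\in O(\ell)$. Let $H$ act in the same way through a different conjugate of $O(\ell)$. Since $SO(\ell)$ is a maximal closed connected subgroup of $SL(\ell,\mathbb R)$, the groups are incompatible and their common invariants are the polynomials in the determinant. The theorems apply with $\kappa=m=\ell$.

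## VI. DISCUSSION

For the classes considered here, the relative position of two symmetry groups decides whether deconvolution with an unknown error is possible. Their common invariant polynomials decide how much accuracy is lost.

The assumptions restrict the scope of these conclusions. Condition (S3) makes the signal class smaller than a full smoothness ball. It excludes spectral gaps, inside which the data contain no information on the error. Condition (E) excludes Gaussian errors, and also errors whose Fourier decay depends on the direction, such as independent Laplace coordinates. The order $p$ in (1) has not been optimized. The estimator uses the class parameters, and we make no claim about its computational cost. Adaptive estimation and the analogous problem on curved symmetric spaces remain open.

## APPENDIX: PROOFS

### A. PROOF OF THEOREM 1

**Lemma 1:** *If the groups are incompatible, then for every $R\ge2$ there is a product $\gamma=s_\ell\cdots s_1$ of elements of $\mathcal T$ such that $\ell\le CR^2$, $\|\gamma\|\ge R$, and $\|s_j\cdots s_1\|\le CR$ for all $j\le\ell$.*

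*Proof:* Let $A_GS$ and $A_HS$ be the Haar averages of $s^\top Ss$ over $G$ and $H^\top$. Every $s\in\mathcal T$ has determinant $\pm1$. By strict concavity of $\log\det$, we have $\det A_GS\ge\det S$ for positive definite $S$, with equality only if $S$ is $G$-invariant. The same holds for $A_H$.

Suppose that $S_n=(A_GA_H)^nI$ is bounded. A limit point $S$ of its Cesàro means then satisfies $\det S\ge1$ and $A_GA_HS=S$. Hence $\det S\ge\det A_HS\ge\det S$. It follows that $S$ is invariant under both groups, which is a contradiction.

Thus $S_n$ is an unbounded orbit of a linear map, and the Jordan form gives $\|S_n\|\ge cn$. Since $S_n$ is an average of matrices $\gamma^\top\gamma$ over products of $2n$ factors, one such product has norm at least $\sqrt{cn}$. Take $n\asymp R^2$ and stop at the first partial product of norm at least $R$. □

The next construction is also used for the lower bounds. Its constants do not depend on $L$. Let $f_*$ be the density proportional to $\langle x\rangle^{-2d}$. Its transform is positive and decays exponentially, together with its derivatives. Integration by parts gives

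$$|\mathcal F^{-1}h|\le C\|h\|_{W^{2d,1}}f_*.\tag{4}$$

A function $h$ is *Hermitian* if $h(-\xi)=\overline{h(\xi)}$. Given a constant $C_0$, we call $V$ *admissible* if it is smooth, Hermitian, $G$-invariant, zero on the unit ball, and

$$\|V\|_{W^{2d,2}(|\xi|\ge r)}\le C_0r^{-\alpha},\qquad r\ge1.$$

Fix a smooth $\zeta:[0,\infty)\to[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Our basic admissible function is

$$V_0(\xi)=\langle\xi\rangle^{-\alpha-d/2}(1-\zeta(|\xi|)).$$

Note that $\mathcal Ff_*+c_0V_0\ge c\langle\xi\rangle^{-\alpha-d/2}$ for each $c_0>0$. This bound implies (S3).

**Lemma 2:** *Let $w$ and $v$ be Hermitian functions that vanish at zero, each the sum of a constant and a function in $C_c^\infty$. Suppose that $w$ is $G$-invariant and $v$ is $H^\top$-invariant, and write $w_T=w(\cdot/T)$ and $v_T=v(\cdot/T)$. There are a characteristic function $\phi_*$ and constants $c_0,c_1,\eta_0>0$ such that the following hold for large $L$, all admissible $V$, all $T\ge1$, and all $0\le\eta\le\eta_0$.*

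*(i) The function $(\mathcal Ff_*+c_0V)(1+\eta w_T)$ is the transform of a $G$-invariant density satisfying (S1) and (S2), and $|\eta w_T|\le1/2$.*

*(ii) The function $\phi_*(1+\eta v_T)$ belongs to $\mathcal N_\beta(H)$.*

*(iii) Any signal from (i) and any error from (ii) give a density of $Y$ that is at least $c_1f_*$.*

*Proof:* Since $\alpha>d/2$, the Cauchy–Schwarz inequality on dyadic shells gives $\|V\|_{W^{2d,1}}\le C$. By (4), the inverse transform of $\mathcal Ff_*+c_0V$ lies between $f_*/2$ and $2f_*$ for small $c_0$.

Let $M$ be a density proportional to $(1+Q(x))^{-\ell}$, where $Q$ is a positive definite quadratic form and $2\ell>d$. Put $M_t=t^{-d}M(\cdot/t)$. Splitting the convolution integral at $|y|=|x|/2$ gives

$$M_t*M_{t'}\le CM_{\max(t,t')}.\tag{5}$$

The inverse transform of $w_T$ is a multiple of the Dirac mass plus a real function bounded by $CM_{1/T}$. Apply (5) with $M=f_*$. For small $\eta_0$, the function in (i) is the transform of a density between $f_*/4$ and $3f_*$. This proves (i).

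Next take $Q$ to be $H$-invariant and $2\ell>d+p$. Let $\phi_*$ be the transform of

$$f_\varepsilon=\beta\int_0^1t^{\beta-1}M_t\,dt.$$

The function $\mathcal FM$ is positive and belongs to $C^p$, and it decays exponentially with its derivatives. Hence $\phi_*$ satisfies (E). For $s\le1$, (5) gives

$$f_\varepsilon*M_s\le C\int_s^1t^{\beta-1}M_t\,dt+Cs^\beta M_s\le Cf_\varepsilon,$$

because $M_s\le CM_t$ for $s/2\le t\le s$. Therefore $\phi_*(1+\eta v_T)$ is the transform of a density of at least $f_\varepsilon/2$ for small $\eta_0$. It satisfies (E), which proves (ii). Part (iii) follows by restricting the convolution to $|\varepsilon|\le1$. □

#### 1) PROOF OF THEOREM 1

For (a), suppose that $\psi\phi=\tilde\psi\tilde\phi$. The ratio $\phi/\tilde\phi$ is $H^\top$-invariant. It equals $\tilde\psi/\psi$ on a dense set, so it is also $G$-invariant. Its continuous logarithm $u$, with $u(0)=0$, is invariant under $\mathcal T$ and satisfies $\nabla u\to0$ at infinity.

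By Lemma 1, there are products $\gamma_n$ with $\|\gamma_n\|\to\infty$. Let $e_n$ and $v_n$ be unit right singular vectors for the largest and smallest singular values. Then $|\gamma_nv_n|\le1$. We may assume that $e_n\to e$ and $v_n\to v$. If $\xi\cdot e\ne0$, then $|\gamma_n\xi|\to\infty$ and

$$|v_n\cdot\nabla u(\xi)|=|\gamma_nv_n\cdot\nabla u(\gamma_n\xi)|\to0.$$

Thus $u$ is constant in the direction $v$. Letting $t\to\infty$ in $\nabla u(\xi)=\nabla u(\xi+tv)$ gives $u=0$, which proves (a).

For (b), let $S$ be a common invariant matrix and put $w=v=1-\zeta(\xi^\top S\xi)$. With $\psi=\mathcal Ff_*+c_0V_0$, Lemma 2 shows that $(\psi(1+\eta_0w),\phi_*)$ and $(\psi,\phi_*(1+\eta_0w))$ both define members of $\mathcal M$. They have the same product. □

### B. PROOF OF PROPOSITION 1

Put $K=2\max_{s\in\mathcal T}\|s\|$. Let $A_1=\{|\xi|\le K\}$, and let $A_r=\{r/K\le|\xi|\le Kr\}$ for dyadic $r\ge2$.

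**Lemma 3:** *Under the assumptions of Proposition 1, for each dyadic $r\le T$ there is a $\mathcal T$-invariant polynomial $Q_r$ of degree less than $p$ such that $|u-Q_r|\le C(r/T)^a$ on $A_r$.*

*Proof:* Set

$$\delta=(r/T)^{a_2},\qquad R=4pK\delta^{-1/(p+4a_2+6)},\qquad \epsilon=R^{-p}+R^{6+4a_2}\delta.$$

By (1), $\epsilon\le C(r/T)^a$. Apply Lemma 1 with $R^3$ in place of $R$. Summing the invariance errors along the product gives

$$|u(\gamma\xi)-u(\xi)|\le CR^{6+4a_2}\delta,\qquad|\xi|\le CrR.\tag{6}$$

Let $e$ and $v$ be orthonormal right singular vectors of $\gamma$ for its largest and smallest singular values. Then $|\gamma v|\le1$ and $|\gamma\xi|\ge R^3|\xi\cdot e|$.

Suppose that $|\xi|\le2Kr$ and $|\xi\cdot e|\ge r/R$. Then $|\gamma(\xi+tv)|\ge rR^2$ for every $t$. The $p$th derivative of $t\mapsto u(\gamma(\xi+tv))$ is therefore $O((rR^2)^{-p})$, and its $p$th difference with step $rR$ is $O(R^{-p})$. Together with (6), this gives

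$$u(\xi)=\sum_{j=1}^p(-1)^{j-1}\binom pj u(\xi+jrRv)+O(\epsilon).$$

All arguments on the right have norm at least $rR/2$. On $|\xi|\le2Kr$, each term therefore differs from its Taylor polynomial of degree $p-1$ at $\xi=0$ by $O(R^{-p})$. We obtain a polynomial $Q$ of degree less than $p$ such that

$$|u-Q|\le C\epsilon\quad\text{on }\{|\xi|\le2Kr,\ |\xi\cdot e|\ge r/R\}.$$

Now let $\xi\in A_r$ with $|\xi\cdot e|<r/R$. The points $\xi+2jre/R$, $1\le j\le p$, lie in the set just treated. On the segment from $\xi$ through these points, $\langle\cdot\rangle\ge r/(2K)$. The corresponding $p$th difference of $u$ is $O(R^{-p})$, and that of $Q$ is zero. Hence $|u-Q|\le C\epsilon$ on all of $A_r$.

If $r/2\le|\xi|\le2r$ and $s\in\mathcal T$, both $\xi$ and $s\xi$ lie in $A_r$. It follows that $|Q(s\xi)-Q(\xi)|\le C\epsilon$ for these $\xi$. On the polynomials of degree less than $p$, the seminorm

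$$Q\mapsto\sup_{s\in\mathcal T}\ \sup_{1/2\le|\xi|\le2}|Q(s\xi)-Q(\xi)|$$

vanishes exactly on the invariant polynomials. Since the space is finite-dimensional, this seminorm is equivalent to the distance from them. Applying this to $Q(r\,\cdot)$ gives $Q_r$. □

#### 1) PROOF OF PROPOSITION 1

Let $Q_{r,j}$ be the homogeneous part of $Q_r$ of degree $j$, and let $|Q_{r,j}|$ be its supremum on the unit sphere. Each part is invariant, so it vanishes for $0<j<m$. Comparing $Q_r$ and $Q_{2r}$ on $r\le|\xi|\le2r$, and using the equivalence of norms after scaling, gives

$$r^j|Q_{r,j}-Q_{2r,j}|\le C(r/T)^a,\qquad 2r\le T.$$

Since $u(0)=0$, we have $|Q_{1,0}|\le CT^{-a}$. Summing upward gives $|Q_{r,0}|\le C(r/T)^a$.

At the largest dyadic $r\le T$, the boundedness of $u$ gives $r^j|Q_{r,j}|\le C$. For $j\ge m$, summing downward gives

$$r^j|Q_{r,j}|\le C\sum_{\text{dyadic }r'\in[r,T]}(r'/T)^a(r/r')^j\le C(r/T)^{\min(j,a)},$$

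since $a$ is not an integer. Lemma 3 now proves the claim for $|\xi|\le T$. For $|\xi|>T$, it follows from $|u|\le1$. □

### C. PROOF OF THEOREM 2

We use the following fact. The normal space to a $G$-orbit at a point $x$, viewed as a linear subspace, meets every $G$-orbit. Indeed, a point of $G\xi$ that maximizes the inner product with $x$ lies in it.

Write $Z_j=\hat\Phi_j-\Phi$, and let $Z$ denote any of these.

**Lemma 4:** *If $w$ is bounded and supported in $|\xi|\le T$, where $T\ge1$, then*

$$\mathbb E\Big|\int wZ\Big|^2\le\frac{C\|w\|^2}N,\qquad\mathbb E\|P(wZ)\|^2\le\frac{C\|w\|_\infty^2T^\kappa}N.$$

*Proof:* Since $p\ge d+2$, (E) gives $\mathbb E\langle\varepsilon\rangle^{d+1}\le C$. By (S1), the density of $Y$ is then at most $C\langle y\rangle^{-d-1}$. The first bound follows from the Plancherel identity.

The transform of $\langle y\rangle^{-d-1}$ is a multiple of $e^{-|\xi|}$. Expanding the squared norm therefore gives

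$$\mathbb E\|P(wZ)\|^2\le\frac CN\int\|P(we^{iy\cdot})\|^2\langle y\rangle^{-d-1}dy\le\frac{C\|w\|_\infty^2}N\int_{|\xi|\le T}\int_Ge^{-|\xi-g\xi|}\,dg\,d\xi.$$

A normal space of dimension $\kappa$ meets every orbit. Hence $\{|\xi|\le T\}$ is covered by the unit neighborhoods of $CT^\kappa$ orbits $Gz$. On such a neighborhood, the inner integral is at most $e\int_Ge^{-|\xi-gz|}dg$, whose integral over $\mathbb R^d$ is a constant. □

Put $\omega(\xi)=\int_Ge^{i\xi\cdot gx_0}dg$. For integrable $G$-invariant $h$, we have $\mathcal F^{-1}h(x_0)=(2\pi)^{-d}\int h\bar\omega$. The next lemma is a form of the asymptotics in [19].

**Lemma 5:** *For all $z\in\mathbb R^d$ and $r\ge1$, $\int_{B(z,r)}|\omega|^2\le Cr^k$. If $F\in C_c^\infty$ is nonnegative, $G$-invariant, and not identically zero, then $r^{-k}\int|\omega(\xi)|^2F(\xi/r)\,d\xi$ has a positive limit as $r\to\infty$.*

*Proof:* Let $\sigma$ be the invariant probability measure on the compact $(d-k)$-dimensional manifold $Gx_0$. Then

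$$\int|\omega(\xi)|^2F\Big(\frac{\xi-z}r\Big)d\xi=r^d\iint e^{iz\cdot(x-y)}\mathcal FF(r(x-y))\,d\sigma(x)\,d\sigma(y).$$

The rapid decay of $\mathcal FF$ gives the first claim. For $z=0$, invariance allows us to fix $y=x_0$. After division by $r^k$, the expression tends to a positive multiple of the integral of $\mathcal FF$ over the tangent space at $x_0$. This is a positive multiple of the integral of $F$ over the normal space. The latter is positive because the normal space meets every orbit. □

Let $\Xi=1+\|\hat{\mathcal B}-\mathcal B\|_N$ and $\rho=\phi/\tilde\phi$. By (E), $|\partial^\nu\rho|\le C\langle\xi\rangle^{-|\nu|}$ for $|\nu|\le p$.

**Lemma 6:** *We have $\mathbb E\Xi^2\le C$ and*

$$|\rho(\xi)-P\rho(\xi)|\le C\Xi(\langle\xi\rangle/T_N)^{a_2}.$$

*The proof does not use the invariance of the error.*

*Proof:* The difference $(\hat{\mathcal B}-\mathcal B)(e_{r,j},e_{r,l})$ is the sum of a term linear in $Z_1$, a term linear in $Z_2$, and a bilinear term. By (S2) and (E), $\|e_{r,j}\Phi\|^2\le Cr^{-2\alpha-2\beta}$. Apply Lemma 4, conditioning on $Z_2$ for the bilinear term. This gives

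$$r^{4\alpha+4\beta}\,\mathbb E|(\hat{\mathcal B}-\mathcal B)(e_{r,j},e_{r,l})|^2\le C\Big(\frac{r^{2\alpha+2\beta}}N+\frac{r^{4\alpha+4\beta+\kappa}}{N^2}\Big)\le C\Big(\frac r{T_N}\Big)^{2\alpha+2\beta}$$

for $r\le T_N$. Since $a_1<\alpha+\beta$, Minkowski's inequality gives $\mathbb E\Xi^2\le C$.

By the choice of the estimator, $\|\tilde{\mathcal B}-\mathcal B\|_N\le2\Xi$. Let $w,w'\in C^{d+1}$ be supported in the support of $\chi_r$. Expanding them in Fourier series on $[-\pi r,\pi r]^d$ yields

$$|(\mathcal B-\tilde{\mathcal B})(w,w')|\le C\Xi\,r^{-2\alpha-2\beta}(r/T_N)^{a_1}\|w(r\,\cdot)\|_{C^{d+1}}\|w'(r\,\cdot)\|_{C^{d+1}}.\tag{7}$$

Put $F=\chi_r(\rho-P\rho)$ and $z=\|F\|_\infty$, and assume that $z>0$. Since $\|F(r\,\cdot)\|_{C^p}\le C$, the Landau–Kolmogorov interpolation inequality gives

$$\|F(r\,\cdot)\|_{C^j}\le Cz^{1-j/p},\qquad 0\le j\le p.\tag{8}$$

Choose $w=\bar F/\tilde\phi$ and $w'=\chi_r/\phi$. Since $PF=0$, we have $P(w\tilde\Phi)=\tilde\psi P\bar F=0$, and hence $\tilde{\mathcal B}(w,w')=0$. For the same reason, $\int|\psi|^2\chi_r\bar FP\rho=0$. Therefore

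$$\mathcal B(w,w')=\int|\psi|^2\chi_r\bar F\rho=\int|\psi|^2|F|^2.$$

By (8) with $j=1$, we have $|F|\ge z/2$ on a ball $B(\xi,b\langle\xi\rangle)$ with $\langle\xi\rangle\asymp r$ and $b=cz^{1/p}$. Combining (S3), (7), and (8),

$$c\,z^{2+D/p}r^{-2\alpha}\le C\Xi\,r^{-2\alpha}(r/T_N)^{a_1}z^{1-(d+1)/p}.$$

By (1), $z\le C\Xi(r/T_N)^{a_2}$. This proves the claim for $|\xi|\le T_N/2$. Elsewhere it follows from the boundedness of $\rho$. □

#### 1) PROOF OF THEOREM 2

The ratio $\rho$ is exactly $H^\top$-invariant. By Lemma 6, Proposition 1 applies to $u=(\rho-1)/(C\Xi)$. With $\mu=\min(m,a)$, we obtain

$$|P\rho(\xi)-1|\le C\Xi(\langle\xi\rangle/T_N)^\mu.\tag{9}$$

The estimation error decomposes as

$$\mathcal F\hat f_T-\psi=1_{\{|\xi|\le T\}}\psi(P\rho-1)+1_{\{|\xi|\le T\}}P(Z_3/\tilde\phi)-1_{\{|\xi|>T\}}\psi.$$

Since $Z_3$ is independent of $\tilde\phi$, Lemma 4 and (S2) give, for $T\le T_N$,

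$$\mathbb E\|\hat f_T-f\|^2\le C\sum_{\text{dyadic }r\le T_N}r^{-2\alpha}(r/T_N)^{2\mu}+C\frac{T^{2\beta+\kappa}}N+CT^{-2\alpha}.$$

The sum is $O(T_N^{-2m})$ if $m<\alpha$. Otherwise it is $O(T_N^{-2\alpha}\log N)$, which is smaller than the first term of $\mathcal R_N$. The stated choice of $T$ proves the first bound.

At $x_0$, Lemmas 4 and 5 and the Cauchy–Schwarz inequality on dyadic shells give

$$\mathbb E|\hat f_T(x_0)-f(x_0)|^2\le C\Big[\sum_{\text{dyadic }r\le T_N}r^{k/2-\alpha}(r/T_N)^\mu\Big]^2+C\frac{T^{2\beta+k}}N+CT^{k-2\alpha}.$$

For $T=T_N$, the last two terms are $O(T_N^{k-2\alpha})$. Since $a>\alpha$, the squared sum is $O(\mathcal R_N(x_0))$. □

### D. PROOF OF THEOREM 3

Choose an $H^\top$-invariant Euclidean norm and a constant $K_1$ such that $|\xi|_H\le|\xi|\le K_1|\xi|_H/2$. For large $T$, put $\mathcal A=\{T/4\le|\xi|\le4K_1T\}$.

Let $\{O_i\}$ be a maximal family of orbits of $\pm G$ in $\mathcal A$ at mutual distances of at least 5. Let $\mathsf v_i$ be the volume of the unit neighborhood of $O_i$. The 5-neighborhoods cover $\mathcal A$, and their volumes are at most $C\mathsf v_i$.

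We use the following consequence of [20]. Consider a real algebraic set of codimension at least $\kappa$, defined by polynomials of bounded degree and contained in a ball of radius $T\geq 1$. Its unit neighborhood has volume $O(T^{d-\kappa})$. The orbits of a compact linear group are the common level sets of finitely many invariant polynomials. Hence

$$\sum_i\mathsf v_i\asymp T^d,\qquad\mathsf v_i\le CT^{d-\kappa}.\tag{10}$$

By radial mollification, choose smooth $\pm G$-invariant functions $0\le\theta_i\le1$ with uniformly bounded derivatives. We take $\theta_i$ equal to one on the unit neighborhood of $O_i$ and to zero outside its 2-neighborhood. The supports are disjoint.

Since $1/f_*$ is a polynomial of degree $2d$, Hermitian functions $h,h'\in W^{d,2}$ satisfy

$$\int\frac{(\mathcal F^{-1}h)^2}{f_*}\le C\|h\|_{W^{d,2}}^2,\qquad\int\frac{\mathcal F^{-1}h\;\mathcal F^{-1}h'}{f_*}=0\ \text{ if their supports are disjoint.}\tag{11}$$

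#### 1) LOWER BOUND WITH A KNOWN ERROR

Let $T=C_1N^{1/(2\alpha+2\beta+\kappa)}$. Use the error $\phi_*$ and the signals

$$\psi=\mathcal Ff_*+c_0V_0\Big(1+\sum_i\epsilon_i\theta_i\Big),\qquad\epsilon_i\in\{0,1\}.$$

These belong to $\mathcal S_\alpha$ by Lemma 2. Changing $\epsilon_i$ changes $f$ by a function of squared norm at least $cT^{-2\alpha-d}\mathsf v_i$, and these functions are orthogonal.

By (10), (11), and Lemma 2(iii), the corresponding $\chi^2$ divergence for one observation is at most $CT^{-2\alpha-2\beta-\kappa}$. This is at most $1/N$ for large $C_1$. Assouad's lemma [21] gives the lower bound

$$cT^{-2\alpha-d}\sum_i\mathsf v_i\ge cT^{-2\alpha},$$

which is the first term of $\mathcal R_N$.

#### 2) TWO INDISTINGUISHABLE PRIORS

From now on, $T=C_1T_N$ and $n=T^{\kappa/2}$. The constant $C_1$ is chosen last. We use one of two choices of $(q,w,v,\mathcal D)$.

(I) If $m<\infty$, let $q$ be $i^m$ times a nonzero real homogeneous common invariant of degree $m$. Put $w=q\,\zeta(|\xi|)$ and $v=q\,\zeta(|\xi|_H)$. Let $\mathcal D$ consist of the dyadic numbers in $[r_0,T/2]$, where $r_0\geq 4$ is a large constant.

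(II) Put $q=1$, $w=1-\zeta(|\xi|)$, $v=1-\zeta(|\xi|_H)$, and $\mathcal D=\{4K_1T\}$.

In both cases, $w_T=v_T$ outside $\mathcal A_0=\{T\le|\xi|\le K_1T\}$. Moreover, $w_T=q(\cdot/T)$ on the support of $\chi(\cdot/r)$ for each $r\in\mathcal D$.

Put $\Omega=|\omega|*\langle\cdot\rangle^{-d-1}$. Since $\omega$ has compact spectrum, it equals its convolution with a Schwartz function. Hence $|\partial^\nu\omega|+|\partial^\nu\Omega|\le C_\nu\Omega$. Lemma 5 gives $\int_{|\xi|\le r}\Omega^2\le Cr^k$. For a large enough constant $C_2$, the functions

$$\Theta_\pm(\xi)=\sum_{r\in\mathcal D}r^{-\alpha-k/2}\chi(\xi/r)\Big[C_2\Omega(\xi)\pm\omega(\xi)\overline{q(\xi/r)}\Big]$$

are admissible, have nonnegative real part, and vanish on $\mathcal A_0$.

Let $0\le\tau\le1$ be smooth and radial, equal to one on $1\le|\xi|\le K_1$ and supported in $1/2\le|\xi|\le2K_1$. For a sign to be chosen later, define

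$$\psi^\circ=\mathcal Ff_*+c_0V_0\big[1-(1-n^{-1/2})\tau(\cdot/T)\big]+c_0\Theta_\pm,$$

$$\psi_\epsilon=\psi^\circ+c_0c_2\sum_i\epsilon_iV_i,\qquad V_i=T^{-\alpha}(n\mathsf v_i)^{-1/2}\theta_i,$$

where $0<c_2\le1$. Thus the deterministic signal is weak on $\mathcal A_0$, and random spikes restore its energy there. We have

$$\|V_i\|^2\asymp\|V_i\|^2_{W^{2d,2}}\asymp T^{-2\alpha}/n.$$

The $\epsilon_i$ are independent Bernoulli variables with means $\pi_i=n\mathsf v_iT^{-d}$. By (10), $\pi_i\le C/n$, $\sum\pi_i\asymp n$, and $\sum\pi_i^2\le C$. The two hypotheses for the signal and error transforms are

$$\mathsf H_0:\ \big(\psi_\epsilon(1+\eta w_T),\ \phi_*\big),\qquad\mathsf H_1:\ \big(\psi_\epsilon,\ \phi_*(1+\eta v_T)\big),$$

with $\eta=\eta_0$ from Lemma 2.

**Lemma 7:** *There is an event $\mathsf E$ of probability $1-o(1)$ on which $\sum\epsilon_i\le Cn$ and both pairs belong to $\mathcal M$, for a constant $L$ that does not depend on $C_1$ or $N$.*

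*Proof:* Consider a ball in $\mathcal A$ with integer center and integer radius $t\ge cTn^{-1/(2d)}$. Since $\kappa\le d$, we have $t\ge cT^{3/4}$. The 5-neighborhoods of the orbits $O_i$ that meet this ball cover the concentric ball of radius $t/2$. The sum of their $\pi_i$ is therefore at least $cn(t/T)^d\ge c\sqrt n$.

There are $O(T^{d+1})$ such balls. By Chernoff's inequality, with probability $1-o(1)$, each meets at least $cn(t/T)^d$ orbits with $\epsilon_i=1$, and $\sum\epsilon_i\le Cn$. Call this event $\mathsf E$.

On $\mathsf E$, the function $(\psi_\epsilon-\mathcal Ff_*)/c_0$ is admissible for a fixed $C_0$. By Lemma 2, it remains to check (S3) for $\psi_\epsilon$. It suffices to consider $B=B(\xi,b\langle\xi\rangle)$ with $b\le1/10$. Every summand of $\psi_\epsilon$ has nonnegative real part, so each gives a lower bound for $|\psi_\epsilon|$.

If $B$ misses the support of $\tau(\cdot/T)$, then $|\psi_\epsilon|\ge c\langle\xi\rangle^{-\alpha-d/2}$ on $B$, and (S3) follows. Otherwise $B\subset\mathcal A$ and $\langle\xi\rangle\asymp T$. If $b\le n^{-1/(2d)}$, the term containing $V_0$ gives

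$$\int_B|\psi_\epsilon|^2\ge cb^dT^{-2\alpha}/n\ge cb^{3d}T^{-2\alpha}.$$

If $b>n^{-1/(2d)}$, at least $cnb^d$ selected orbits meet the concentric half of $B$. The support of each corresponding $V_i$ is covered by $Cb^{-d}$ images of $B$ under $\pm G$. By invariance, $\int_BV_i^2\ge cb^d\|V_i\|^2$. Summing gives $\int_B|\psi_\epsilon|^2\ge cb^{2d}T^{-2\alpha}$. Since $D\ge3d$, (S3) holds. □

Condition the prior on $\mathsf E$, and let $\mathbb P_0$ and $\mathbb P_1$ be the resulting mixture laws of the sample.

**Lemma 8:** *For large $C_1$ and all large $N$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$.*

*Proof:* Put

$$\delta=NT^{-2\alpha-2\beta}/n=C_1^{-(2\alpha+2\beta+\kappa/2)}.$$

Let $y_j$ be the density of one observation under $\mathsf H_j$ when all $\epsilon_i$ are zero. By Lemma 2, $y_j\ge c_1f_*$. The transform of $y_0-y_1$ is $\eta\psi^\circ\phi_*(w_T-v_T)$, which is supported in $\mathcal A_0$. There $\psi^\circ$ equals $c_0n^{-1/2}V_0$ plus an exponentially small term. By (11), $\chi^2(y_0,y_1)\le C\delta/N$.

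It remains to compare $\mathbb P_j$ with $y_j^{\otimes N}$. Given $\epsilon$, the density of one observation is $y_j+\sum\epsilon_i\Delta_i$. The $\mathcal F\Delta_i$ have disjoint supports, and

$$z_i:=c_1^{-2}\int\Delta_i^2/f_*\le C\delta/N.$$

On $\mathsf E$, (4) gives $|\sum\epsilon_i\Delta_i|\le CT^{d/2-\alpha-\beta}f_*$. Hence $f_*+c_1^{-1}\sum\epsilon_i\Delta_i$ is a density for large $N$.

Draw an observation from this density and keep it with probability $c_1$. Otherwise, replace it by a draw from $(y_j-c_1f_*)/(1-c_1)$. The result has density $y_j+\sum\epsilon_i\Delta_i$, and the randomization does not depend on $\epsilon$. Let $\epsilon'$ be an independent copy of $\epsilon$, both conditioned on $\mathsf E$. The data processing inequality and the orthogonality in (11) give

$$1+\chi^2(\mathbb P_j,y_j^{\otimes N})\le\mathbb E\Big(1+\sum_i\epsilon_i\epsilon_i'z_i\Big)^N\le\Pr(\mathsf E)^{-2}\prod_i\big[1+\pi_i^2(e^{Nz_i}-1)\big].$$

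The right side is at most $(1+o(1))\exp\{C(e^{C\delta}-1)\}$. Taking $C_1$ large and using the triangle inequality proves the lemma. □

#### 3) PROOF OF THEOREM 3

Suppose that $m<\infty$, and use (I). On the unit ball, the signal transform is nonrandom under each hypothesis, and the two transforms differ by $\eta\,\mathcal Ff_*\,q(\cdot/T)$. The signals under $\mathsf H_0$ are therefore at $L_2$-distance at least $cT^{-m}$ from those under $\mathsf H_1$. Lemma 8 and Le Cam's method for mixtures [21] give the second term of $\mathcal R_N$.

For the pointwise risk, use (I) if $2m\le2\alpha-k$, and (II) otherwise. Define

$$\Lambda(h)=(2\pi)^{-d}\int hw_T\bar\omega.$$

By homogeneity of $q$ and Lemma 5,

$$\begin{aligned}\Lambda(\Theta_+-\Theta_-)&=2(2\pi)^{-d}\sum_{r\in\mathcal D}r^{-\alpha-k/2}\Big(\frac rT\Big)^{\deg q}\int|\omega(\xi)|^2(\chi|q|^2)(\xi/r)\,d\xi\\&\ge c\sum_{r\in\mathcal D}r^{k/2-\alpha}\Big(\frac rT\Big)^{\deg q}=:c\varrho.\end{aligned}$$

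We have $\varrho\ge cT^{k/2-\alpha}$, with $c$ independent of $C_1$. For fixed $C_1$, we also have $\varrho^2\asymp\mathcal R_N(x_0)$. For at least one sign in the definition of $\psi^\circ$, it follows that $|\Lambda(\psi^\circ)|\ge c\varrho$. Choose that sign.

Without the spikes, the values of $f(x_0)$ under the two hypotheses differ by $\eta\Lambda(\psi^\circ)$. On $\mathsf E$, Lemma 5 shows that the spikes change either value by at most $Cc_2T^{k/2-\alpha}$. Choose $c_2$ small, and then $C_1$ large. The values of $f(x_0)$ under the two priors are then separated by $c\varrho$, and Lemma 8 completes the proof. □

### E. PROOF OF THEOREM 4

Every error in $\mathcal E_\beta$ has the form $\phi(\xi)=\exp U(\xi^\top\Sigma\xi)$, where $\Sigma$ is its covariance matrix. By (E) and the inequality $\phi(\xi)\ge1-\xi^\top\Sigma\xi/2$, the eigenvalues of $\Sigma$ lie in a fixed interval $[c,C]$. Condition (E) also gives $|tU'(t)|\le C$, and it bounds $U'$ and $U''$ on compact subsets of $(0,\infty)$. Write $\tilde U$ and $\tilde\Sigma$ for the corresponding quantities of $\tilde\phi$.

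Lemma 6 remains valid. Put $a_3=a_2(1-2/p)$, which exceeds $a$ by (1), and $\epsilon=\Xi T_N^{-a_3}$. By (8), $\|\rho-P\rho\|_{C^2}\le C\epsilon$ on each fixed ball, for large $N$.

**Lemma 9:** *We have $\|\tilde\Sigma-\Sigma\|\le C\epsilon$.*

*Proof:* The Hessian of $\rho$ at zero is $\tilde\Sigma-\Sigma$, and that of $P\rho$ is a multiple of $I$. Hence $\tilde\Sigma=\Sigma+tI+O(\epsilon)$ for a bounded scalar $t$.

A Taylor expansion of $\log\phi$ shows that $U'\le-1/4$ at a fixed small positive argument. On the other hand, $|U'|\le1/8$ at a fixed large argument. Thus $|U''(t_*)|\ge c$ for some $t_*\in[c,C]$.

Let $J$ be the skew matrix that generates rotations in the plane of two eigenvectors of $\Sigma$ with extreme eigenvalues. Choose $\xi_*$ on their bisector with $\xi_*^\top\Sigma\xi_*=t_*$. Since the condition number is at least $\lambda$, we have $|J\xi_*\cdot\Sigma\xi_*|\ge c$.

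Because $J\xi\cdot\nabla P\rho=0$, the function $J\xi\cdot\nabla\log\rho$ is $O(\epsilon)$ in $C^1$ near $\xi_*$. Up to another term of this size, it equals

$$2\big[U'(\xi^\top\Sigma\xi)-\tilde U'(\xi^\top\tilde\Sigma\xi)\big]\,J\xi\cdot\Sigma\xi.$$

The bracket and its gradient are therefore $O(\epsilon)$ at $\xi_*$. Writing $U''$ and $\tilde U''$ for the values there,

$$(U''-\tilde U'')\Sigma\xi_*-t\,\tilde U''\xi_*=O(\epsilon).$$

Taking the inner product with $J\xi_*$ gives $U''-\tilde U''=O(\epsilon)$. It follows that $tU''\xi_*=O(\epsilon)$, so that $t=O(\epsilon)$. □

#### 1) PROOF OF THEOREM 4

Suppose that $\xi^\top\Sigma\xi=\xi'^\top\Sigma\xi'$. Then $\phi(\xi)=\phi(\xi')$. Lemma 9 and the bound $|t\tilde U'(t)|\le C$ give $|\rho(\xi)-\rho(\xi')|\le C\epsilon$.

Let $h(r)$ be the value of $P\rho$ on the sphere of radius $r$. Take $\xi$ of norm $r$ on the longest axis of such an ellipsoid, and take $\xi'$ on its shortest axis. Then $r'=|\xi'|\le r/\sqrt\lambda$, and Lemma 6 gives

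$$|h(r)-h(r')|\le C\Xi(\langle r\rangle/T_N)^{a_3},\qquad r\le T_N.$$

Iterate until the radius is below $T_N^{-a_3}$, where $|h-1|\le CT_N^{-a_3}$. The terms with radius above one form a geometric sum, and there are $O(\log T_N)$ other terms. Consequently,

$$|h(r)-1|\le C\Xi\big[(\langle r\rangle/T_N)^{a_3}+T_N^{-a_3}\log T_N\big]\le C\Xi(\langle r\rangle/T_N)^a.$$

This is (9) with $\mu=a$ on the range used in the proof of Theorem 2. The rest of that proof applies without change.

Finally, let $H$ be the symmetry group of an ellipsoid whose matrix has condition number $\lambda$. Then $\mathcal N_\beta(H)\subset\mathcal E_\beta$, and Theorem 3 gives the lower bounds. □
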